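\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\OO}{\widetilde O}

\title{Faster selected-entry matrix multiplication\\
from a digit-exchange rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give faster deterministic algorithms for computing $w$ prescribed
entries of the product of an $n\times d$ and a $d\times m$ matrix with
polynomially bounded integer entries. When $d^{81}\le\min\{n,m\}$, the
running time is $\OO((n+m)d^{81}+\sqrt{nmw})$. This removes the factor
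$d^\tau$ from the theorem of Karingula and Lovett, and replaces their
thinness exponent $O(\tau^{-2})$ by an absolute constant.

For $m=n$ and $d\le\sqrt n$, we compute any $n^{3/2}$ entries in time
$O(n^{1.985})$, improving the $O(n^{1.9997334})$ bound of Alman, Nogler,
and Vassilevska Williams. For $m=n$ and $\sqrt n\le d\le n^{0.58}$, we
compute any $n^2/d$ entries in truly subquadratic time. These two results
rely on the same recent bounds for rectangular matrix multiplication as
theirs. All our algorithms come from one exact multiplication rule, which
exchanges digits between row and column indices according to a linear code.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Alman and Vassilevska Williams~\cite{AV} showed that a sparse set of
entries of a thin matrix product can be computed polynomially faster
than the whole product, and deduced faster algorithms for 3SUM and APSP.
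Karingula and Lovett~\cite{KL} gave a short proof of such a bound. They
asked whether its loss in the middle dimension can be reduced without
making the matrices thinner or the input preparation more expensive, and
whether savings are possible for larger middle dimensions. We remove
the loss altogether, and we improve the best known results on the second
question.

\paragraph{Selected-entry matrix multiplication.}
The input consists of an $n\times d$ matrix $X$, a $d\times m$ matrix
$Y$, and $w$ positions of $XY$ whose values are to be computed. For every
fixed $\tau\in(0,1]$, the algorithm of~\cite[Theorem~1.1]{KL} takes time
\begin{equation}\label{eq:old}
 \OO\bigl((n+m)d^\kappa+d^\tau\sqrt{nmw}\bigr),
 \qquad \kappa=6\lceil81/\tau^2\rceil,
\end{equation}
provided that $d^\kappa\le\min\{n,m\}$. Our first result has $\tau=0$,
and a smaller $\kappa$ than any choice of $\tau$ gives in~\eqref{eq:old}.

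\begin{theorem}[Selected-entry matrix multiplication]\label{thm:thin}
For every fixed integer $c\ge2$ there is an integer
$\kappa=\kappa(c)=O(c^2\log c)$, with $\kappa(2)=81$, such that the
following holds. Suppose $d^\kappa\le\min\{n,m\}$, and let
$X\in\Z^{n\times d}$ and $Y\in\Z^{d\times m}$ have polynomially bounded
entries. Then any $w\ge1$ distinct entries of $XY$ can be computed
deterministically in time
\[
 \OO\bigl((n+m)d^\kappa+(nm)^{1/c}w^{1-1/c}\bigr).
\]
In particular, for $c=2$ the time is $\OO((n+m)d^{81}+\sqrt{nmw})$.
\end{theorem}

For example, let $m=n$ and $w=\lfloor n^2/d\rfloor$. With $\tau=1/4$,
the bound~\eqref{eq:old} is $\OO(n^2/d^{1/4})$ when $d^{7777}\le n$.
Theorem~\ref{thm:thin} gives $\OO(n^2/d^{1/2})$ when $d^{82}\le n$.
For larger $c$, the comparison is with the density
tradeoff of~\cite[Corollary~2.2]{KL}. There the term
$(nm)^{1/c}w^{1-1/c}$ is multiplied by a positive power of $d$, and this
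factor is below $d$ only when $\kappa$ is exponential in $c$.

\paragraph{Larger middle dimensions.}
Now let $m=n$. Results in this range are usually stated as data
structures: after preprocessing $X$ and $Y$, a query returns one entry
of $XY$. Subquadratic preprocessing with query time polynomially below
$d$ was obtained for $d$ up to about $n^{0.12}$ in~\cite{AV}, and up to
$n^{0.172}$ by Majdoddin~\cite{Maj}. The furthest results we know of are
due to Alman, Nogler, and Vassilevska Williams~\cite[Corollary~1.2]{ANV}.
For $d\le\sqrt n$, they achieve preprocessing time $O(n^{1.9997334})$ and
query time $O(n^{0.4997334})$. For $d\le n^{0.5012157}$, they achieve truly
subquadratic preprocessing and query time polynomially below $\sqrt n$.
They use the recent bounds for rectangular matrix multiplication
recalled in Fact~\ref{fact:rect}, and so does our second result.

\begin{theorem}[Larger middle dimensions]\label{thm:wide}
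For $X\in\Z^{n\times d}$ and $Y\in\Z^{d\times n}$ with polynomially
bounded entries, there are deterministic data structures for the entries
of $XY$ with the following bounds.
\begin{enumerate}
 \item If $d\le\sqrt n$, preprocessing takes $O(n^{1.985})$ time and a
 query takes $O(n^{0.485})$ time.
 \item If $d\le n^{0.519}$, preprocessing takes $O(n^{1.999})$ time and a
 query takes $\OO(n^{0.4999})$ time.
 \item If $\sqrt n\le d\le n^{0.58}$, preprocessing takes $O(n^{1.9991})$
 time and a query takes $\OO(d/n^{0.001})$ time.
 \item For every fixed $\delta\in[1/2,0.71]$ there is $\varepsilon>0$ such
 that, if $d\le n^\delta$, preprocessing takes
 $O(n^{1+\delta+1/(4\delta)-\varepsilon})$ time and a query takes
 $O(n^{\delta-\varepsilon})$ time.
\end{enumerate}
\end{theorem}

In the first item, the saving in each exponent is more than $50$ times
that of~\cite{ANV}. In the last item, $1+\delta+1/(4\delta)$ is the best
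known exponent for the full product. Thus, for every $\delta$ in this
range, we beat both the full product and separate dot products at the
value of $w$ where their costs meet. Our theorems do not subsume all earlier tradeoffs: for example,
\cite{AV,Maj} allow very small query exponents for matrices less thin
than those of Theorem~\ref{thm:thin}.

\paragraph{Fine grained algorithms.}
Both theorems give faster algorithms for Offline Set Disjointness
(Lemma~\ref{lem:disjointness}). We also apply Theorem~\ref{thm:wide} to
the \emph{minimum witness product} of Boolean matrices $A$ and $B$, which
asks, for each pair $(i,j)$, for the least $k$ with $A_{ik}=B_{kj}=1$,
if there is one. The bound for this problem in~\cite{ANV} is
$O(n^{2.4998668})$.

\begin{corollary}\label{cor:witness}
The minimum witness product of two Boolean $n\times n$ matrices can be
computed deterministically in time $O(n^{2.493})$.
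\end{corollary}

We do not improve the best known exponents for 3SUM or APSP.

\subsection{Proof overview}

\paragraph{Selected-entry matrix multiplication.}
As in~\cite{AV,KL}, we write each output as a combination of shared
values, which are few in total, and a short private correction. Those
papers derive their rules from an identity of Sch\"onhage~\cite{Sch}.
Ours starts from a group action. We write row and column indices as
words, and let a binary linear code act on output positions by exchanging
digits of the row with digits of the column.

Each term of a dot product is summed over the orbit of its own subgroup
of the code. Such a sum is shared by all positions in the orbit. The
subgroups are chosen so that each nonzero codeword lies in only a few of
them, and hence contributes only a few unwanted terms. To remove these
terms cheaply, we multiply the sum of their left factors by the sum of
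their right factors. This creates cross terms, but in every cross term
the row and the column agree on the support of a nonzero codeword. Such
pairs are rare, so the cross terms can be shared too.

Several ingredients come from earlier work. Multiplying sums and
correcting for cheap cross terms is the principle of Pan's trilinear
aggregation~\cite{Pan}. Our way of making the cross terms rare was
suggested by the shy hash functions of Bringmann and
Gorbachev~\cite{BG}, who split one bit string into a row and a column in
many ways to compute $3$-wise matrix products. The subgroups come from
Reed--Solomon codes, as in the superimposed codes of Kautz and
Singleton~\cite{KS}. Applying a rule to blocks and computing its shared
values by fast rectangular multiplication is the lifting step
of~\cite{ANV}.

Our contribution is the rule and two ways of using it. For thin matrices,
we merge the private products of an output into one matrix product and
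recurse on that product alone. A request then follows a single path, and
its costs at the different levels add rather than multiply. This removes
the factor $d^\tau$. For larger $d$, we apply the rule once and use the
fact that the cross terms assemble into large matrix products.

\paragraph{Further research.}
Is time $\OO(w)$ possible for $m=n$, $d=n^\varepsilon$, and
$w=n^{2-\varepsilon}$, for some fixed $\varepsilon>0$? Does the last item
of Theorem~\ref{thm:wide} extend to square matrices?

\paragraph{Organization.}
Section~\ref{sec:sharing} constructs the rule and proves both theorems.
Section~\ref{sec:applications} gives the applications.

\paragraph{Preliminaries.}
We write $[t]=\{1,\ldots,t\}$, $\log=\log_2$, and $|g|$ for the Hamming
weight of $g\in\F_2^t$. Input entries have magnitude $(n+m)^{O(1)}$, and
$\OO$ hides factors polylogarithmic in $n+m$, including the cost of
arithmetic on such integers. We use two results on full products.

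\begin{fact}[Coppersmith~\cite{Cop}; see {\cite[Theorem~2.1]{BG}}]
\label{fact:cop}
If $d^6\le\min\{n,m\}$, an $n\times d$ matrix and a $d\times m$ matrix can
be multiplied in time $\OO(nm)$.
\end{fact}

The second is due to Uzna\'nski and to Amanov, van den Berg, and Zuiddam,
in 2026 preprints extending~\cite{OAI}. We quote it
from~\cite[(1.1)]{ANV} and~\cite[Theorem~2.2]{BG}.
Theorem~\ref{thm:thin} does not use it.

\begin{fact}\label{fact:rect}
For fixed $y,z,\varepsilon>0$, an $n^y\times n^z$ matrix and an
$n^z\times n^y$ matrix can be multiplied in time
$O(n^{\mu(y,z)+\varepsilon})$, where
\[
 \mu(y,z)=2y+\frac{(2z-y)^2}{4z}.
\]
\end{fact}

For $z\le y/2$ the cited exponent is $2y$, which is at most $\mu(y,z)$.
The underlying rank bounds hold in characteristic zero, and apply to
integers after clearing denominators. The bound is uniform for $y$ in a
compact interval of positive reals, since we may round $y$ up to a fine
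finite grid.

\section{Selected-entry matrix multiplication}\label{sec:sharing}

We deduce Theorems~\ref{thm:thin} and~\ref{thm:wide} from two tradeoffs
between preprocessing and query time. Both are deterministic and concern
integer matrices with polynomially bounded entries.

\begin{theorem}[Tradeoff for thin matrices]\label{thm:thin-ds}
For every fixed integer $c\ge2$ there is an integer
$\kappa=O(c^2\log c)$, equal to $81$ for $c=2$, such that the following
holds. Let $d^\kappa\le\min\{n,m\}$ and $Q\ge1$. Matrices
$X\in\Z^{n\times d}$ and $Y\in\Z^{d\times m}$ can be preprocessed in time
\[
 \OO\bigl((n+m)d^\kappa+nm/Q^{c-1}\bigr),
\]
after which any entry of $XY$ can be computed in time $\OO(Q)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Take $Q=(nm/w)^{1/c}$ and make $w$ queries. Both $nm/Q^{c-1}$ and $wQ$
equal $(nm)^{1/c}w^{1-1/c}$.
\end{proof}

\begin{theorem}[Tradeoff for larger middle dimensions]\label{thm:wide-ds}
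Fix reals $\delta,\eta,\rho,\lambda$ with $0<\eta\le\rho\le0.4\lambda$,
$\lambda<1$, and $z:=\delta-\eta\ge0.1$. Put
\begin{align*}
 E_0&=1+\delta+\lambda,\\
 E_1&=2+2\eta-\rho+\frac{(2z-1+\lambda)^2}{4z},\\
 E_2&=2+2\eta+\rho-\lambda\log\frac43
       +\frac{(2z-1-\eta+\lambda/3)^2}{4z-0.35\lambda}.
\end{align*}
Let $d\le n^\delta$. For every fixed $\varepsilon>0$, matrices
$X\in\Z^{n\times d}$ and $Y\in\Z^{d\times n}$ can be preprocessed in time
$O(n^{\max\{E_0,E_1,E_2\}+\varepsilon})$, after which any entry of $XY$
can be computed in time $\OO(d/n^\eta+n^{2\rho})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
The first three items follow from the three rows below, where $E_1$ and
$E_2$ are rounded up and $\log(4/3)=0.415037\ldots$.
\[
\begin{array}{llll|lll}
 \delta&\eta&\rho&\lambda&E_0&E_1&E_2\\\hline
 0.5&0.0151&0.1161&0.4&1.9&1.98461&1.98460\\
 0.519&0.0191&0.11&0.375&1.894&1.99846&1.99855\\
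 0.58&0.001&0.0647&0.22&1.8&1.99900&1.99909
\end{array}
\]
For the last item, consider the formulas with $\eta=0$ and
$\rho=0.3\lambda$. At $\lambda=0$, both $E_1$ and $E_2$ equal
$\mu(1,\delta)=1+\delta+1/(4\delta)$, and $E_0$ is smaller. Put
$\beta=1-1/(2\delta)\in[0,0.296]$. The derivatives of $E_1$ and $E_2$ at
$\lambda=0$ are
\[
 \beta-0.3<0
 \qquad\text{and}\qquad
 0.3-\log\frac43+\frac\beta3+\frac{0.35\beta^2}{4}<-0.008.
\]
So for a small $\lambda>0$ all three exponents are below $\mu(1,\delta)$,
and $2\rho<\delta$. By continuity this remains true for a small
$\eta\in(0,\rho]$, and Theorem~\ref{thm:wide-ds} applies.
\end{proof}

The rest of this section proves the two tradeoffs.

\paragraph{Proof idea.}
Suppose for a moment that rows and columns have a single digit, and that
the middle dimension is one. The outputs $(a,b)$ and $(b,a)$ appear
together in the product
\[
 (U_a+U_b)(V_b+V_a)=(U_aV_b+U_bV_a)+U_aV_a+U_bV_b.
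\]
Each of the two cross terms depends on one digit rather than two, so they
are cheap to tabulate. With $t$ digits, a code of exchanges puts many
outputs into one product in the same way. We use such products both for
the shared sums and for the private corrections.

\subsection{The multiplication rule}\label{sec:rule}

Fix integers $L\ge2$ and $t\ge1$, and put $R=L^t$. Label the rows of
$U\in\Z^{R\times D}$ and the columns of $V\in\Z^{D\times R}$ by words in
$[L]^t$. An output is a pair $\omega=(a,b)$ of words. For $g\in\F_2^t$,
let
\[
 \omega^g=(a^g,b^g)
\]
be obtained by exchanging $a_i$ with $b_i$ at every $i$ with $g_i=1$.
Each of $a^g$ and $b^g$ depends on the whole pair $\omega$. Since
$(\omega^g)^h=\omega^{g+h}$, this is a group action on the outputs.
A \emph{product of linear forms} is a linear form in $U$ times a linear
form in $V$.

\begin{lemma}[The digit-exchange rule]\label{lem:rule}
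Let $D\ge2$ be a power of two and $q\ge1$ an integer. Let
$G\subseteq\F_2^t$ be a subspace of size $K$, where $D\le K\le D^{q+1}$.
There are subspaces $G_1,\ldots,G_D\subseteq G$ of size $K/D$ such that,
for every output $\omega=(a,b)$,
\begin{equation}\label{eq:rule}
 (UV)_{a,b}=\sum_{r=1}^D S_r(\omega)-\sum_{j=1}^qP_j(\omega)+C(\omega),
\end{equation}
with terms of the following kinds.
\begin{enumerate}
 \item \textbf{Orbit products:} $S_r(\omega)$ is a product of linear
 forms that depend only on the $G_r$-orbit of $\omega$. Each form is a sum
 of at most $K$ entries.
 \item \textbf{Private products:} $P_j(\omega)$ is a product of linear
 forms, each a sum of at most $K$ entries.
 \item \textbf{Cross terms:} $C(\omega)$ is a sum of at most $2K^2$ terms
 $\pm U_{a^g,r}V_{r',b^{g'}}$ with distinct $g,g'\in G$. The list of signs
 and tuples $(g,r,g',r')$ does not depend on $\omega$. It involves at most
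 $K$ pairs $(g,r)$, each in at most $2K$ terms.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $[D]$ with the field $\F_D$. Since $D\le K\le D^{q+1}$, we can
identify $G$, as an $\F_2$-vector space, with a space of polynomials over
$\F_D$ of degree at most $q$ that contains the constants. Let $G_r$
consist of the elements whose polynomial vanishes at $r$. Evaluation at
$r$ maps onto $\F_D$, so $|G_r|=K/D$. A nonzero $g\in G$ lies in at most
$q$ of the $G_r$, while $0$ lies in all of them.

The set $I=\{(g,r):g\in G_r\}$ has $K$ elements. We partition it in two
ways. The first partition has the parts $A_r=G_r\times\{r\}$. The second
has the part $\{0\}\times[D]$ and $q$ further parts $B_1,\ldots,B_q$,
possibly empty, obtained by placing the at most $q$ pairs containing any
given $g\ne0$ in different parts. Within each $A_r$ and each $B_j$, all
first coordinates are distinct.

For $A\subseteq I$, define
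\begin{equation}\label{eq:forms}
 \Pi_A(\omega)=\Bigl(\sum_{(g,r)\in A}U_{a^g,r}\Bigr)
               \Bigl(\sum_{(g,r)\in A}V_{r,b^g}\Bigr),
 \qquad
 \Delta_A(\omega)=\sum_{(g,r)\in A}U_{a^g,r}V_{r,b^g}.
\end{equation}
The part $\{0\}\times[D]$ contributes exactly $(UV)_{a,b}$ to
$\Delta_I(\omega)$. Comparing the two partitions gives
\[
 (UV)_{a,b}=\sum_{r=1}^D\Delta_{A_r}(\omega)
            -\sum_{j=1}^q\Delta_{B_j}(\omega).
\]
Set $S_r=\Pi_{A_r}$, $P_j=\Pi_{B_j}$, and
\[
 C=\sum_{j=1}^q(\Pi_{B_j}-\Delta_{B_j})
   -\sum_{r=1}^D(\Pi_{A_r}-\Delta_{A_r}).
\]
Then~\eqref{eq:rule} holds. Replacing $\omega$ by $\omega^h$ with
$h\in G_r$ permutes the summands of each factor of $S_r$, which proves the
first property. The second is immediate.

For the third, $\Pi_A-\Delta_A$ has one term $U_{a^g,r}V_{r',b^{g'}}$ for
each ordered pair of distinct elements $(g,r),(g',r')$ of $A$. In the
parts we use, these have $g\ne g'$. Each element of $I$ lies in one $A_r$
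and at most one $B_j$, so it is the left pair of at most $2K$ terms.
\end{proof}

The next claim is the reason that orbit products and cross terms can be
shared.

\begin{claim}[Sharing]\label{clm:sharing}
\leavevmode
\begin{enumerate}
 \item A subspace $G'\subseteq\F_2^t$ has
 $\frac{R^2}{|G'|}\sum_{g\in G'}L^{-|g|}$ orbits on the outputs.
 \item If $g_i\ne g'_i$, the words $a^g$ and $b^{g'}$ have the same
 $i$th digit. This digit is $a_i$ if $g_i=0$, and $b_i$ if $g_i=1$.
 Neither word depends on the other one of $a_i,b_i$.
\end{enumerate}
\end{claim}
\begin{proof}
An element $g$ fixes $(a,b)$ exactly when $a$ and $b$ agree on its
support. It therefore fixes $R^2L^{-|g|}$ outputs, and the first part is
Burnside's lemma. For the second, if $g_i=0$ and $g'_i=1$, then
$(a^g)_i=a_i=(b^{g'})_i$. The other case is symmetric.
\end{proof}

We thus want $G$ to have few words of small weight. The standard greedy
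argument behind the Gilbert--Varshamov bound provides such a code.

\begin{claim}[Choosing the code]\label{clm:code}
Let $\varphi:\F_2^t\to\mathbb R_{\ge0}$, and let $K\le2^t$ be a power of
two. With $2^tt^{O(1)}$ additions, comparisons, and index operations, we
can find a subspace $G$ of size $K$ such that
\[
 \sum_{g\in G\setminus\{0\}}\varphi(g)
 \le\frac{2K}{2^t}\sum_{g\in\F_2^t}\varphi(g).
\]
\end{claim}
\begin{proof}
Start from $\{0\}$. A proper subspace $G'$ has at least $2^t/(2|G'|)$
cosets other than itself. Adjoin the one with the least sum of $\varphi$,
which is at most $2|G'|2^{-t}\sum_g\varphi(g)$. The result is a subspace
of twice the size. Add these bounds over $|G'|=1,2,4,\ldots,K/2$.
\end{proof}

\par\medskip\noindent\textit{Applying the rule to blocks.}\quad
Identity~\eqref{eq:rule} never changes the order of the factors in a
product, so it holds with matrices as entries. Given $X$ and $Y$ whose
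outer dimensions are multiples of $R$, we pad the middle dimension $d$
with zeros to $D\lceil d/D\rceil$. We then cut $X$ into an $R\times D$
array of equal blocks $U_{a,r}$, and $Y$ into a $D\times R$ array of equal
blocks $V_{r,b}$. An entry in block $\omega$ of $XY$ is obtained by
reading the same local position in each term of~\eqref{eq:rule}.

\subsection{The recursive computation}\label{sec:recursion}

We now prove Theorem~\ref{thm:thin-ds}. A query cannot afford to read
$2K^2$ cross terms, so we first add up those that ignore the same digits.

Fix $c\ge2$, and choose positive integers $u,v$ with
\begin{equation}\label{eq:uv}
 \log(2ev)\le u,\qquad (c+1)u+\log(ev)<v,
\end{equation}
where $e$ is Euler's number. We can take $v=O(c\log c)$ and
$u=\lceil\log(2ev)\rceil$. For $c=2$ we take $u=8$ and $v=31$, using
$\log(31e)<6.4$. Define
\[
 \kappa=cv+6c+7.
\]
This is $O(c^2\log c)$, and it equals $81$ when $c=2$.

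\begin{lemma}[A rule with few shared values per output]\label{lem:local}
For every sufficiently large integer $s$, put $D=2^{us}$, $K=D^{c+1}$,
and $R=D^{cv}$. In time $\OO(R^2K^2)$ we can construct a rule for
$U\in\Z^{R\times D}$ and $V\in\Z^{D\times R}$ with these properties.
\begin{enumerate}
 \item \textbf{Shared values:} There are at most $3R^2/D^{c-1}$ shared
 values, each a sum of at most $K$ products of linear forms.
 \item \textbf{Reconstruction:} Each output is a sum of at most $2D$
 shared values minus a sum of $c$ private products.
 \item \textbf{Linear forms:} Every form is a sum of at most $2K$ signed
 entries.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $t=vs$ and $L=2^{cu}$, so that $L^t=R$ and $L^s=D^c$. Apply
Claim~\ref{clm:code} to the indicator of $|g|<s$. At most
$(et/s)^s=(ev)^s$ vectors have such weight. By~\eqref{eq:uv}, we have
$2K(ev)^s<2^t$ for large $s$, so all nonzero words of the resulting code
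$G$ have weight at least $s$. Apply Lemma~\ref{lem:rule} with $q=c$.

Each $G_r$ has size $D^c$. By Claim~\ref{clm:sharing}, it has at most
$R^2(D^{-c}+L^{-s})=2R^2/D^c$ orbits. So there are at most $2R^2/D^{c-1}$
orbit products, and each output uses $D$ of them.

Define the \emph{pattern} of a cross term to be the first $s$ positions
where $g$ and $g'$ differ, together with the bits of $g$ at those
positions. There are at most $\binom ts2^s\le(2ev)^s\le D$ patterns. Let
$C_\pi(\omega)$ be the sum of the terms of $C(\omega)$ with pattern $\pi$.
By Claim~\ref{clm:sharing}, the pattern specifies $s$ of the $2t$ digits
of $\omega$ on which none of these terms depends. Thus $C_\pi$ has at
most $R^2/L^s=R^2/D^c$ distinct formulas as $\omega$ varies. We make these
the remaining shared values. There are at most $R^2/D^{c-1}$ of them, and
each output uses at most $D$. Collecting the terms with the same pair
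$(g,r)$ writes $C_\pi(\omega)$ as a sum of at most $K$ products, whose
right forms have at most $2K$ signed entries.

To construct the rule, list the $O(K^2)$ terms for each of the $R^2$
outputs. Name an orbit product by $r$ and the least element of its orbit,
and name $C_\pi(\omega)$ by $\pi$ and the remaining $2t-s$ digits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin-ds}]
Choose the least $s$ for which Lemma~\ref{lem:local} applies and
$D=2^{us}$ satisfies
\begin{equation}\label{eq:D}
 D\ge Q,\qquad D^{cv}\le\bigl(D/(2c)\bigr)^{cv+1}.
\end{equation}
The second condition holds once $D$ exceeds a constant, so $D=O(Q)$. It
also implies $D>2c$. If $d\le D$, answer each query by a dot product.
Assume from now on that $d>D$.

Set $d_0=d$ and $d_{j+1}=c\lceil d_j/D\rceil$, stopping at the first $J$
with $d_J\le D$. For $j<J$ we have $d_{j+1}\le2cd_j/D$. Since
$d_{J-1}>D$, it follows that $(D/(2c))^J<d$. Hence $J=O(\log d)$, and
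by~\eqref{eq:D},
\begin{equation}\label{eq:depth}
 R^J\le d^{cv+1},\qquad \frac{\min\{n,m\}}{R^J}\ge d^{6(c+1)}.
\end{equation}
Pad the outer dimensions to multiples $N\le2n$ and $M\le2m$ of $R^J$.

At level $j$ there are $R^{2j}$ subproblems, each an $(N/R^j)\times d_j$
by $d_j\times(M/R^j)$ product. For $j<J$, apply Lemma~\ref{lem:local} to
the blocks of each subproblem. We compute and store its shared values in
full. For each output block, the sum of the $c$ private products is a
single matrix product: place the left factors side by side and stack the
right factors. Its middle dimension is $d_{j+1}$, and it becomes a
subproblem at level $j+1$. At level $J$ we store only the input matrices.

\textbf{Input preparation.}
The rule has $O(R^2K/D^{c-1})=O(R^2D^2)$ products, with forms of at most
$2K$ entries. A block at level $j$ has $O((N+M)d/(R^{j+1}D))$ entries.
Preparing all forms at this level therefore takes
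\[
 O\left(R^{2j}\cdot R^2D^2K\cdot\frac{(N+M)d}{R^{j+1}D}\right)
 =O\bigl((n+m)R^{j+1}D^{c+2}d\bigr)=O\bigl((n+m)d^\kappa\bigr)
\]
operations, by~\eqref{eq:depth} and $D<d$. Constructing the rule fits in
the same bound up to logarithmic factors, since $R\le n$ and
$RK^2\le d^\kappa$.

\textbf{Shared values.}
A shared value is one matrix product with middle dimension at most
$K\lceil d_j/D\rceil\le2d^{c+1}$. Its outer dimensions are at least
$d^{6(c+1)}$ by~\eqref{eq:depth}. After splitting the middle dimension in
two, Fact~\ref{fact:cop} computes it in time nearly linear in its size.
The total at level $j$ is
\[
 \OO\left(R^{2j}\cdot\frac{R^2}{D^{c-1}}\cdot\frac{NM}{R^{2j+2}}\right)
 =\OO\bigl(nm/Q^{c-1}\bigr).
\]

\textbf{Queries.}
A request at level $j<J$ reads at most $2D$ stored entries and makes one
request at level $j+1$. At level $J$ it computes a dot product of length
at most $D$. The query time is $\OO((J+1)D)=\OO(Q)$.

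Each level multiplies the magnitude of the input entries by at most $2K$,
and $(2K)^J=d^{O(1)}$. So all these integers have $O(\log(n+m))$ bits.
Summing the preprocessing costs over the $J$ levels completes the proof.
\end{proof}

\subsection{Larger middle dimensions}\label{sec:wide}

When $d$ is large, a query has time to read the cross terms one by one.
We therefore keep them separate, which lets us compute them in large
matrix products. We use binary digits and apply the rule only once.

\begin{proof}[Proof of Theorem~\ref{thm:wide-ds}]
We may assume that $n$ is large. Set
\[
 L=2,\qquad t=\lfloor\lambda\log n\rfloor,\qquad
 D=2^{\lfloor\eta\log n\rfloor},\qquad K=2^{\lfloor\rho\log n\rfloor}.
\]
Then $2\le D\le K\le2^t$, and $K\le D^{q+1}$ for a constant $q$. Apply
Claim~\ref{clm:code} with $\varphi(g)=1/\binom t{|g|}$, whose sum is
$t+1$. The number $W_\ell$ of words of weight $\ell\ge1$ in the resulting
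code $G$ satisfies
\begin{equation}\label{eq:weights}
 W_\ell\le2(t+1)K\,2^{-t}\binom t\ell.
\end{equation}
In particular,
$\sum_{g\in G}2^{-|g|}\le1+2(t+1)K(3/4)^t=O(1)$, because
$\rho\le0.4\lambda<\lambda\log(4/3)$. By Claim~\ref{clm:sharing}, every
subspace $G'\subseteq G$ has $O(4^t/|G'|)$ orbits. We can therefore list
the orbits of $G$ and of all the $G_r$ in time $\OO(4^tD)\le\OO(n^{E_0})$.

Pad the outer dimensions to a multiple $N\le2n$ of $2^t$, and apply
Lemma~\ref{lem:rule} to blocks. Each block has outer dimension
$N/2^t=O(n^{1-\lambda})$ and middle dimension $\lceil d/D\rceil=O(n^z)$.
Preprocessing has three parts.

\textbf{Input preparation.}
We compute and store the two factors of every $S_r(\omega)$ and
$P_j(\omega)$. Fix a representative $\omega=(a,b)$ of a $G$-orbit.
By~\eqref{eq:forms}, the left factor of $\Pi_A(\omega^h)$, for $h\in G$,
is
\[
 \sum_{r=1}^D\ \sum_{g:\,(g,r)\in A}U_{a^{g+h},r}.
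\]
For fixed $r$ and a fixed position inside the blocks, the inner sum is a
convolution on $G$. The Walsh--Hadamard transform evaluates it for all
$h$ with $O(K\log K)$ operations. Each set $A_r$ needs one convolution
and each $B_j$ needs at most $D$, for a total of $O(D)$. The right factors
are computed in the same way. The time is
\[
 \OO\left(\frac{4^t}{K}\cdot DK\cdot\frac{N}{2^t}
          \left\lceil\frac dD\right\rceil\right)
 =\OO(n^{1+\lambda+\delta})=\OO(n^{E_0}).
\]

\textbf{Orbit products.}
There are $O(4^tD^2/K)$ orbit products, and we compute each in full.
By Fact~\ref{fact:rect}, the exponent of the total time is
\[
 2\lambda+2\eta-\rho+\mu(1-\lambda,z)=E_1.
\]

\textbf{Cross terms.}
Fix a nonzero $\gamma\in G$ of weight $\ell$, and one of the $2^\ell$
assignments of digits to its support. Stack all blocks $U_{a,r}$ for
which $a$ extends this assignment and $r\in[D]$. Place side by side all
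blocks $V_{r',b}$ for which $b$ extends it and $r'\in[D]$. Multiply these
two matrices, whose outer dimensions are $ND/2^\ell$, and store the
result. We do this for every $\gamma$ and every assignment. By
Claim~\ref{clm:sharing}, each cross term $U_{a^g,r}V_{r',b^{g'}}$ is a
block of one of the products for $\gamma=g+g'$.

To bound the time, write $\ell=xt$ and use $\binom t\ell\le2^{tH(x)}$,
where $H$ is the binary entropy function. By~\eqref{eq:weights} and
Fact~\ref{fact:rect}, the words of weight $\ell$ contribute the exponent
\begin{align}
 &\rho-\lambda+\lambda H(x)+\lambda x+\mu(1+\eta-\lambda x,z)\notag\\
 &\qquad=2+2\eta+\rho-\lambda f(x)
       +\frac{(2z-1-\eta+\lambda x)^2}{4z},\label{eq:cross}
\end{align}
where $f(x)=1+x-H(x)$. We have $f(1/3)=\log(4/3)$, $f'(1/3)=0$, and
$f''(x)\ge4/\ln2>2/0.35$. With $\xi=\lambda(x-1/3)$, this gives
\[
 \lambda f(x)\ge\lambda\log\frac43+\frac{\xi^2}{0.35\lambda}.
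\]
Put $p=2z-1-\eta+\lambda/3$. Since $4z>0.35\lambda$, the Cauchy--Schwarz
inequality bounds the last term of~\eqref{eq:cross} by
\[
 \frac{(p+\xi)^2}{4z}
 \le\frac{p^2}{4z-0.35\lambda}+\frac{\xi^2}{0.35\lambda}.
\]
The terms in $\xi$ cancel, so~\eqref{eq:cross} is at most $E_2$ for every
$x\in[0,1]$. There are only $t$ weights. All matrices that we multiply
have polynomially bounded entries, so the preprocessing time is as
claimed.

\textbf{Queries.}
Evaluate~\eqref{eq:rule} at the requested position. This reads $D$
entries of orbit products and at most $2K^2$ entries of cross terms. It
also computes $q$ dot products of length $\lceil d/D\rceil$ from the
stored factors of the private products. Since $D\le K$, the time is
$\OO(d/n^\eta+n^{2\rho})$.
\end{proof}

\section{Applications to fine grained algorithms}\label{sec:applications}

In both applications, an entry of a product of $0/1$ matrices counts the
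common elements of two sets, and only some of these counts are needed.

\subsection{Offline Set Disjointness}

In \emph{Offline Set Disjointness}, we are given two families of $n$
subsets of $[d]$ and $w$ distinct pairs, each with one set from either
family. The task is to report which pairs are disjoint.

\begin{lemma}\label{lem:disjointness}
Offline Set Disjointness can be solved deterministically
\begin{enumerate}
 \item in time $\OO(nd^{81}+n\sqrt w)$ when $d^{81}\le n$;
 \item in time $O(n^{1.985}+wn^{0.485})$ when $d\le\sqrt n$;
 \item in time $O(n^{1.9991})$ when $\sqrt n\le d\le n^{0.58}$ and
 $w\le n^2/d$.
\end{enumerate}
The algorithms also return the sizes of the $w$ intersections.
\end{lemma}
\begin{proof}
Let the rows of $X$ and the columns of $Y$ be the indicator vectors of
the two families. Writing them down takes $O(nd)$ time, and the entries
of $XY$ are the intersection sizes. Apply Theorem~\ref{thm:thin} with
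$c=2$, or the first or third item of Theorem~\ref{thm:wide}.
\end{proof}

For $w\le n^2/\sqrt d$, the first bound is $\OO(n^2/d^{1/4})$ as soon as
$d^{82}\le n$. The corresponding bound in~\cite[Lemma~3.1]{KL} is
$\OO(n^2/d^{1/8})$, and its proof takes $d^{31105}\le n$.

\subsection{Minimum witness product}

Czumaj, Kowaluk, and Lingas~\cite{CKL} use rectangular products to find
the first interval that contains a witness, and then scan it.
Following~\cite{ANV}, we speed this up with a data structure for matrix
entries.

\begin{proof}[Proof of Corollary~\ref{cor:witness}]
Partition $[n]$ into large intervals of length $\Theta(n^{0.5075})$.
Divide these into medium intervals of length $\Theta(\sqrt n)$ and at
most $\sqrt n$, and divide those into small intervals of length
$\Theta(n^{0.4925})$. Restricting the middle index of the integer product
$AB$ to an interval gives a product whose entries count the witnesses in
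that interval.

Compute the full product for each of the $O(n^{0.4925})$ large intervals.
Since $\mu(1,0.5075)<2.0002$, this takes $O(n^{2.4927})$ time, and it
finds for every pair $(i,j)$ the first large interval with a witness, if
any. Build the first data structure of Theorem~\ref{thm:wide} for each
medium and each small interval, in total time
$O(n^{0.5075}\cdot n^{1.985})=O(n^{2.4925})$.

For a pair with a witness, $O(n^{0.0075})$ queries find the first medium
interval with a witness, and $O(n^{0.0075})$ more find the first small
one. We then scan that small interval. The time per pair is
$O(n^{0.0075}\cdot n^{0.485}+n^{0.4925})=O(n^{0.4925})$, so the whole
algorithm takes $O(n^{2.493})$ time.
\end{proof}

\end{document}
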